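\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\Split}{\textsc{Split}}

\title{Round-trip reconstruction of sparse random digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a directed network, a ping from $u$ to $v$ reports only the round-trip distance $d(u,v)+d(v,u)$. We ask whether a random digraph $G\sim D(n,p)$ can be reconstructed from such queries, up to the reversal of all its arcs.

We show that it can whenever $(1+\delta)\log n\le np\le n^{1/200}$, a range that starts at the strong connectivity threshold. With high probability, $G$ and its reverse are the only digraphs with these round-trip distances, and they can be found with $O(\Delta^2n\log n)$ pings, where $\Delta=np$. This matches Bastide's bound for undirected random graphs and ordinary distances. A refined form of our bound is optimal up to a polylogarithmic factor, outside the windows in which the diameter changes.
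\end{abstract}

\section{Introduction}

Distance reconstruction asks how many calls to a distance oracle are needed to learn a hidden graph \cite{BEE,KMZ,MZ}. Bastide \cite{Bas} motivates his study of sparse random graphs by the task of mapping a network with the \texttt{ping} protocol. A ping, however, times a message \emph{and its reply}. In an undirected graph this gives twice the distance. If routes are asymmetric, it gives the sum of two different distances, neither of which is observed. We ask whether the sum is enough.

\paragraph{Round-trip reconstruction setup}
Let $G$ be a digraph on a known set $V$ of $n$ vertices, with hidden arcs. A \emph{ping} of $u,v\in V$ returns
\[ r(u,v)=d(u,v)+d(v,u), \]
the length of a shortest closed walk through $u$ and $v$. This is the roundtrip metric of Cowen and Wagner \cite{CW}, which is well studied in routing, spanners and distance oracles \cite{RTZ,CL}. We know of no earlier work on recovering a digraph from it.

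The digraph $G^{\rev}$ obtained by reversing every arc gives the same answers as $G$, so the goal is to find one of the two. Even $\binom n2$ pings may not be enough: all $(n-1)!$ directed Hamilton cycles on $V$ answer $n$ to every ping. There are thus two questions. Does $r$ determine $G$ up to reversal, and if so, how many pings are needed? We answer them for sparse $D(n,p)$, the random digraph in which each of the $n(n-1)$ arcs is present independently with probability $p$.

\paragraph{Reconstruction of random graphs}
For undirected graphs of bounded degree, Kannan, Mathieu and Zhou \cite{KMZ} gave an algorithm with $\tilde O(n^{3/2})$ distance queries, and Buraczewski and Gawrychowski \cite{BG} improved this to $n^{4/3+o(1)}$. Mathieu and Zhou \cite{MZ} showed that $O(n\log^2n)$ queries suffice for random regular graphs of constant degree. For $G(n,p)$ with constant diameter $\ell$, outside the windows in which the diameter changes, Krivelevich and Zhukovskii \cite{KZ} proved that the complexity is $\Theta(n^{4-\ell}p^{2-\ell})$, with an extra factor $\log n$ for non-adaptive algorithms. Bastide \cite{Bas} obtained the bound $O((np)^2n\log n)$ down to $p=2000\log n/n$.

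The three algorithms for random graphs rely on two facts. An edge is recognised by a single query, and a non-edge $uv$ is excluded by a \emph{witness}, that is, a vertex $s$ with $|d(s,u)-d(s,v)|\ge2$. Both facts fail for pings. An arc typically lies on no short cycle, so its ping looks like that of many non-adjacent pairs. Moreover, a difference between $r(s,u)$ and $r(s,v)$ may come from either leg of the trip.

\paragraph{Our contribution}
Throughout the paper we fix $\delta>0$, assume that
\[ (1+\delta)\frac{\log n}{n}\le p\le n^{-1+1/200}, \]
and write $\Delta=np$ and $h=\log n/\log\Delta$. We denote the fractional part of $h$ by $\{h\}$. Implicit constants may depend on $\delta$, and w.h.p.\ means with probability tending to $1$.

\begin{theorem}\label{thm:alg}
There is a randomised polynomial-time algorithm which, given $n$, $p$ and $\delta$, makes $O(\Delta^{1+\{h\}}n\log n)$ pings to $G\sim D(n,p)$ and w.h.p.\ outputs $G$ or $G^{\rev}$.
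\end{theorem}

This bound is always $O(\Delta^2n\log n)$, which is the bound of \cite{Bas}. Outside the windows, it has the same order as the non-adaptive bound of \cite{KZ}.

\begin{corollary}
For $(1+\delta)\frac{\log n}{n}\le p\le\frac{\log^2n}{n}$, w.h.p.\ $O(n\log^5n)$ pings reconstruct $G\sim D(n,p)$ up to reversal.
\end{corollary}

Theorem~\ref{thm:alg} uses the distribution of $G$. Our second result rules out every competing digraph, however atypical.

\begin{theorem}\label{thm:rigid}
W.h.p., the only digraphs on $V$ with the same round-trip distances as $G\sim D(n,p)$ are $G$ and $G^{\rev}$.
\end{theorem}

We also adapt the lower bound arguments of \cite{KMZ} and \cite{KZ} to pings.

\begin{theorem}\label{thm:lower}
An algorithm that outputs $G\sim D(n,p)$ or its reverse with probability at least $1/2$ needs $\Omega(\Delta n\log n/\log h)$ pings. If $\Delta^{1-\{h\}}/\log n\to\infty$, it needs $\Omega(\Delta^{1+\{h\}}n/h)$ pings.
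\end{theorem}

In the latter case Theorem~\ref{thm:alg} is optimal up to a factor $O(\log^2n)$. When $h\ge200$ is a fixed integer, the complexity is exactly $\Theta(\Delta n\log n)$.

The lower end of our range is sharp. If $p\le(1-\delta)\log n/n$, then w.h.p.\ some vertex has no out-neighbour, and the arcs entering it affect no answer. Some upper limit on $p$ is also necessary. If $3\sqrt{\log n/n}\le p\le1/2$, then w.h.p.\ every ordered pair is joined by at least two paths of length two, and reversing a single arc changes no answer. We did not optimise the exponent $1/200$, and we leave the intermediate range open. We also point out that, unlike the algorithms of \cite{MZ,KZ,Bas}, ours does not certify its output.

\medskip

The proofs start from cycles of length close to $h$. These overlap in so few ways that their vertex sets can be read from $r$, and the overlaps reveal the arcs. This gives Theorem~\ref{thm:rigid}, as well as a way to find the neighbours of one vertex with $O(n)$ pings. To prove Theorem~\ref{thm:alg} we use landmarks, as in \cite{MZ,KZ,Bas}, but give each landmark a few of its in-neighbours as helpers. The helpers share the landmark's outward routes and have independent return routes, which lets us separate the two legs of a ping.

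\section{Preliminaries}

Digraphs have no loops or parallel arcs, but may have opposite arcs. Walks, paths and cycles are directed unless stated otherwise, and $|W|$ is the number of arcs of $W$. We write $N_i^+(u)$ and $B_i^+(u)$ for the sets of vertices $x$ with $d(u,x)=i$ and $d(u,x)\le i$. The sets $N_i^-(u)$ and $B_i^-(u)$ are defined using $d(x,u)$, and $N^\pm=N_1^\pm$. We assume that $n$ is large. Note that $200\le h\le\log n$. We put
\[ k=1.04\,h\ \ge\ h+8 .\]

\subsection{The Algorithm}

The following procedure is meant to find the two neighbourhoods of a vertex, without knowing which is which.

\medskip\noindent
$\Split(s)$. Ping $s$ with every vertex, and let $L=\{x\ne s: r(s,x)\le k\}$. Ping all pairs in $L$, and let $M(x)=\{y\in L:r(x,y)\le k\}$ for $x\in L$. Keep those $x$ for which $M(x)$ is not strictly contained in any $M(x')$. Divide them into two \emph{sides}, so that distinct $x,x'$ are on opposite sides if and only if $r(x,x')\le k$.
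\medskip

Let $c=c(\delta)$ be the constant of Lemma~\ref{lem:balls} below, let $A=2c^{-2}\log(1600/c^2)$, and let $b$ be the least integer with $\Delta^b\ge An$. Put
\[
\lambda=\frac{\Delta^{b-1}}n,\quad q=\frac{\lambda}{\Delta},\quad \gamma=\frac c4e^{-60\lambda},\quad
\kappa=\Big\lceil\frac{24\log\Delta}{\gamma}\Big\rceil,\quad m=\Big\lceil\frac{100\log n}{\gamma q}\Big\rceil .
\]
We have $h<b<h+2$ and $A/\Delta\le\lambda<A$. Hence $\gamma$ is bounded away from $0$, and $\Delta^{-1-\{h\}}\le q\le A/\Delta$. In particular $m=O(\Delta^{1+\{h\}}\log n)=O(\Delta^3)$. A ping is \emph{long} if its answer is at least $2b$. A \emph{run} has three steps.

\begin{enumerate}[Step 1.]
\item Choose $s_1$ uniformly at random, split it, and declare either side to be its in-neighbourhood. Grow an alternating walk
\[ s_1\leftarrow a_1\to s_2\leftarrow a_2\to\cdots\to s_{2m-1}. \]
Each new vertex is chosen uniformly from the appropriate side of the current vertex, excluding the previous vertex. It is then split, and its sides are identified by locating the vertex we came from. The \emph{landmarks} are $s_1,s_3,\dots,s_{2m-1}$. The \emph{helpers} $t_1,\dots,t_\kappa$ of a landmark are its $\kappa$ smallest in-neighbours not on the walk.
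\item For each landmark $s$ and each $u\in V$, ping $(s,u)$. Then ping $(t_1,u),(t_2,u),\dots$, and stop as soon as, for some $i$, more than $\gamma i/2$ of the first $i$ of these pings are long. If this happens for no $i\le\kappa$, then $s$ is \emph{marked} for $u$.
\item The \emph{score} of $(u,v)$ is the number of landmarks $s$ such that $s$ is marked for $u$ and the ping $(s,v)$ is long. Output the arcs $uv$ of score less than $m\gamma q/2$.
\end{enumerate}

Step 2 is a sequential test, in the spirit of Wald \cite{Wald}, for the one-way event $d(s,u)\le b-2$. The algorithm makes five independent runs. It then splits a uniformly random vertex $o$, picks $o'$ in one of its sides, and reverses each of the five outputs that does not contain the arc $oo'$. Finally it takes a majority vote on every ordered pair. It gives up if a step is undefined or if it exceeds a budget of $O(mn)$ pings.

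\subsection{Tools}

\begin{lemma}[Chernoff's bound \cite{Hoe}]\label{lem:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,1]$, and let $\varphi(a)=a\log a-a+1$. If $\mathbb EX\le\mu$ and $a\ge1$, then $\Pr(X\ge a\mu)\le e^{-\varphi(a)\mu}$. If $\mathbb EX\ge\mu$ and $0<a\le1$, then $\Pr(X\le a\mu)\le e^{-\varphi(a)\mu}$.
\end{lemma}

The next statement is Doob's inequality for the reverse martingale of averages.

\begin{lemma}\label{lem:doob}
If $\xi_1,\xi_2,\dots$ are i.i.d.\ and non-negative, and $\theta>0$, then
$\Pr(\exists i:\xi_1+\dots+\xi_i>\theta i)\le\mathbb E\xi_1/\theta$.
\end{lemma}

In the following lemma, parts (i)--(iii) are standard, and part (iv) is a directed counterpart of the Main Lemma of \cite{Bas}.

\begin{lemma}\label{lem:balls}
There is $c=c(\delta)\in(0,1)$ with the following property. Let $A>1$ be any constant, let $b$ be the least integer with $\Delta^b\ge An$, and let $n-\sqrt n\le n'\le n$. Then w.h.p., in $D(n',p)$, for all distinct vertices $u,v$:
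\begin{enumerate}[(i)]
\item $c\Delta^i\le|N_i^\pm(u)|\le|B_i^\pm(u)|\le5\Delta^i$ for $1\le i\le b-2$;
\item $|B_{b-1}^\pm(u)|\ge c\min(\Delta^{b-1},n)$;
\item $d(u,v)\le\ell$, where $\ell\le h+3$ is the least integer with $\Delta^\ell\ge3c^{-2}n\log n$;
\item if $uv$ is not an arc, then $|B_{b-3}^-(u)\setminus B_{b-2}^-(v)|\ge c\Delta^{b-3}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\varphi(a)\to1$ as $a\to0$ and $\varphi(4)>2$, there is $c_0=c_0(\delta)\in(0,1)$ such that a given in- or out-degree is outside $[c_0\Delta,4\Delta]$ with probability $o(1/n)$. We take $c=c_0/16$.

Let $n_i=|N_i^+(u)|$. Given the first $i$ layers, $n_{i+1}$ is binomial with parameters $n'-|B_i^+(u)|$ and $1-(1-p)^{n_i}$. Suppose that $1\le i\le b-3$ and that these layers have sizes $n_j=\Theta(\Delta^j)$. Then the mean is $\Delta n_i(1-O(n^{-1/2}+\Delta^{i+1}/n))$, and $n_{i+1}$ deviates from it by more than a factor $1\pm\Delta^{-i/3}$ with probability $\exp(-\Omega(\Delta^{4/3}))=n^{-\omega(1)}$. These relative errors sum to $o(1)$. By induction $n_i=(1+o(1))n_1\Delta^{i-1}$ for all $i\le b-2$, which gives (i). The mean of $n_{b-1}$ is then at least $\frac n4\min(1,pn_{b-2})\ge2c\min(\Delta^{b-1},n)$, and (ii) follows. In-balls are symmetric.

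For (iii), write $\ell-1=i+j$ with $1\le i,j\le b-2$, and reveal $B_i^+(u)$ and $B_j^-(v)$. If they meet, we are done. Otherwise the arcs from $N_i^+(u)$ to $N_j^-(v)$ are unrevealed. When these layers satisfy (i), all such arcs are absent with probability at most $\exp(-pc^2\Delta^{\ell-1})\le n^{-3}$.

For (iv), put $i=b-3$ and reveal the digraph with $u$ deleted. We may assume that it satisfies the upper bounds in (i). In this digraph, let $f(y)=|B_{i-1}^-(y)\cap B_{i+1}^-(v)|$. Then
\[ f(y)\le5\Delta^{i-1}\qquad\text{and}\qquad\sum_yf(y)=\sum_{x\in B_{i+1}^-(v)}|B_{i-1}^+(x)|\le25\Delta^{2i}. \]
Now reveal $N^-(u)$. The variable $\sum_{y\in N^-(u)}f(y)/(5\Delta^{i-1})$ is a sum of independent terms in $[0,1]$, and its mean is at most $5\Delta^{b-1}/n\le5A$. It exceeds $c\Delta/20$ with probability $\exp(-\Omega(\Delta\log\Delta))=n^{-\omega(1)}$. So we may assume $\sum_{y\in N^-(u)}f(y)\le c\Delta^i/4$.

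Suppose that $uv$ is not an arc, and let $x\in B_i^-(u)\cap B_{i+1}^-(v)$ in the whole digraph. If a shortest path from $x$ to $v$ passes through $u$, then $x\in B_{i-1}^-(u)$. Otherwise $x$ is counted by $f(y)$ for some $y\in N^-(u)$. The intersection therefore has size at most $5\Delta^{i-1}+c\Delta^i/4\le c\Delta^i/2$, while $|B_i^-(u)|\ge c\Delta^i$.
\end{proof}

We now describe how cycles of length close to $h$ can overlap.

\begin{definition}
An \emph{ear} of a subdigraph $K$ is a path or cycle of positive length that starts and ends in $V(K)$, has no other vertex in $K$, and has no arc in $K$. An \emph{ear sequence} over $K$ is a sequence $P_1,\dots,P_j$ in which each $P_i$ is an ear of $K\cup P_1\cup\dots\cup P_{i-1}$. We call $K$ \emph{saturated} if every ear sequence over $K$ with $j\le4$ ears has total length at least $(j-0.04)h$. A vertex is saturated if the subdigraph consisting of that vertex is.
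\end{definition}

Part (ii) of the next lemma is a version of the closure argument of Shelah and Spencer \cite{SS}.

\begin{lemma}\label{lem:sat}
Let $G\sim D(n,p)$.
\begin{enumerate}[(i)]
\item A given vertex is saturated with probability $1-O(n^{-1/30})$.
\item W.h.p., every path with one or two arcs lies in a saturated subdigraph whose in- and out-degrees are at most $400$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a starting subdigraph with at most three vertices. An ear of length $l$ has $l-1$ new vertices and $l$ new arcs. So the expected number of ear sequences with $j\le400$ ears and total length $l\le400h$ is at most $(\log n)^{O(1)}\Delta^l/n^j$. As $\Delta^h=n$, summing over $j\le4$ and $l<(j-0.04)h$ gives (i).

For (ii), start from the path and, while the current subdigraph is not saturated, add an ear sequence that violates the definition. After $100$ additions we would have a sequence of $j\le400$ ears of total length less than $(j-4)h$. Over all $O(n^3)$ starting paths, the expected number of these is $n^{-1+o(1)}$. So w.h.p.\ the process always stops earlier. Each ear raises each in- and out-degree by at most one.
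\end{proof}

\begin{lemma}\label{lem:ear}
Let $K'$ be obtained from a saturated subdigraph by adding a sequence of at most two ears, each of length at most $k$. Let $W$ be a closed walk of length at most $k$ that visits $V(K')$ and is not contained in $K'$. Then $W$ consists of a single ear of $K'$, of length at least $0.88h$, and a walk in $K'$ of length at most $0.16h$.
\end{lemma}

\begin{proof}
By saturation, any further $j\le2$ ears have total length at least $(j-0.12)h$. Some part of $W$ leaves $K'$ and returns to it, and erasing loops from this part gives an ear $P$ with $|P|\ge0.88h$. If $W$ had an arc outside $K'\cup P$, it would similarly contain an ear of $K'\cup P$, and then $|W|\ge1.88h>k$. So $W$ lies in $K'\cup P$. There, the interior vertices of $P$ have in- and out-degree one. Hence $W$ traverses $P$ completely whenever it enters it, and it has room to do so only once.
\end{proof}

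The short walk in Lemma~\ref{lem:ear} contains every vertex of $W$ that belongs to $K'$. Note also that $K'$ has no ear of length less than $0.88h$.

\section{Proof of Theorem~\ref{thm:alg}}

We first show that $\Split$ works at almost every vertex.

\begin{lemma}\label{lem:split}
Suppose that $G$ has diameter at most $h+3$ and that all in- and out-degrees are at least $2$. If $s$ is saturated, then the two sides returned by $\Split(s)$ are $N^+(s)$ and $N^-(s)$, and these sets are disjoint.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ear}, every closed walk through $s$ of positive length at most $k$ is a cycle of length at least $0.88h$. We call these \emph{$s$-cycles}. An $s$-cycle has no chord, since a chord would be an ear of length one. By the same lemma, two distinct $s$-cycles meet in a common subpath through $s$ of length at most $0.16h$, and the rest of each has length at least $0.88h$.

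We claim that $x,y\in L$ satisfy $r(x,y)\le k$ only if they lie on a common $s$-cycle. Take $s$-cycles $C\ni x$ and $C'\ni y$, and assume that $y\notin C$ and $x\notin C'$. Let $W$ be a closed walk through $x$ and $y$ with $|W|\le k$. If $W$ lay in $C\cup C'$, it would traverse the private parts of both cycles, which is too long. By Lemma~\ref{lem:ear}, $W$ therefore contains a walk in $C\cup C'$ from one of $x,y$ to the other. Such a walk traverses the common subpath. So $W$ passes through $s$ and is an $s$-cycle, as claimed. Thus $M(x)\cup\{s\}$ is the union of the $s$-cycles through $x$.

The sets $N^+(s)$ and $N^-(s)$ are disjoint because $s$ lies on no $2$-cycle. By the diameter bound, any $x\in N^+(s)$ and $x'\in N^-(s)$ lie on a common $s$-cycle. Having no chord, an $s$-cycle contains only one vertex of each set. So for $x\in N^\pm(s)$, the neighbours of $s$ in $M(x)$ are exactly $x$ and the vertices of $N^\mp(s)$. In particular, the sets $M(x)$ of distinct neighbours of $s$ are incomparable.

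Now let $x\in L$ be a non-neighbour of $s$, lying on an $s$-cycle $C$. By symmetry, assume that the path of $C$ from $s$ to $x$ has length at most $|C|/2$, and let it begin with $s,x_1,x_2$. Since $0.16h<|C|/2$, every $s$-cycle through $x$ contains this path. Hence $M(x)\subseteq M(x_1)$. Let $y\ne x_2$ be an out-neighbour of $x_1$. Then $y\in M(x_1)$ by the diameter bound, whereas $y\notin M(x)$ because $x_1y$ would be a chord. So the inclusion is strict. It follows that $\Split$ keeps exactly the neighbours of $s$, and that it divides them correctly.
\end{proof}

We analyse Steps 2 and 3 assuming that $\Split$ makes no mistake.

\begin{definition}
An \emph{ideal run} on $G$ is a run in which Step 1 uses the true in- and out-neighbourhoods. Let $Z$ consist of the vertices of its walk, the in-neighbours of all $s_j$, and the out-neighbours of all $a_j$. Let $U$ be the set of vertices within distance $13$ of $Z$ in the underlying undirected graph.
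\end{definition}

\begin{lemma}[Main Lemma]\label{lem:main}
W.h.p., an ideal run on $G\sim D(n,p)$ makes $O(mn)$ pings in Step 2, and decides correctly whether $uv$ is an arc for all distinct $u,v\notin U$.
\end{lemma}

\begin{proof}
We generate the walk by revealing, in turn, all arcs into $s_1$, all arcs out of $a_1$, all arcs into $s_2$, and so on. W.h.p.\ all the degrees we see lie in $[c\Delta,5\Delta]$, so $|Z|\le\Delta^5$. Subject to this, the probability that a newly revealed arc leads to a vertex already seen is at most $4m\Delta^5p=o(1)$. So w.h.p.\ the arcs found form an oriented tree $T$ on $Z$, in which every vertex is a source or a sink. We condition on such an exploration.

The digraph $G_0=G-Z$ is distributed as $D(n-|Z|,p)$, so w.h.p.\ it satisfies Lemma~\ref{lem:balls}. From now on, \emph{all balls are taken in $G_0$}. We use three claims. The first controls paths that pass through $Z$.

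\begin{claim}\label{cl:paths}
W.h.p.\ the following holds for every $v\notin U$. A path of length less than $b$ from a vertex of $Z$ to $v$ consists of at most one arc of $T$, then an arc from $Z$ to $G_0$, then a path in $G_0$. The symmetric statement holds for paths from $v$ to $Z$.
\end{claim}

We now also condition on $G_0$. We do not condition on the event in Claim~\ref{cl:paths}, and use it only in deterministic implications. For a landmark $s$, a helper $t$ of $s$, and $u\in V(G_0)$, we say that
\begin{itemize}
\item $s$ \emph{hits} $u$ if there is an arc from $s$ to $B_{b-3}^-(u)$;
\item $t$ is \emph{reached} from $u$ if there is an arc from $B_{b-1}^+(u)$ to $t$;
\item $t$ \emph{avoids} $u$ if there is no arc from $t$ to $B_{b-2}^-(u)$ and no arc from $B_{b-2}^+(u)$ to $t$.
\end{itemize}
Let $F$ be the event that, for some $i\le\kappa$, more than $\gamma i/2$ of $t_1,\dots,t_i$ are not reached from $u$. Let $\tau$ be the least $i\le\kappa$ such that more than $\gamma i/2$ of $t_1,\dots,t_i$ avoid $u$, or $\infty$ if there is none. Both $F$ and $\tau$ are independent of whether $s$ hits $u$.

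\begin{claim}\label{cl:mark}
We have $\Pr(s\text{ hits }u)\le5q$, $\Pr(F)\le\gamma/50$, and $\Pr(\tau>i)\le e^{-\gamma i/8}$ for $i\le\kappa$. Moreover, suppose that $u\notin U$. If $s$ hits $u$ and $F$ fails, then $s$ is marked for $u$. If $s$ does not hit $u$ and $\tau\le\kappa$, then Step 2 stops after at most $\tau$ helpers and $s$ is not marked for $u$.
\end{claim}

\begin{claim}\label{cl:score}
W.h.p., for all distinct $u,v\notin U$, the score of $(u,v)$ is less than $m\gamma q/2$ if and only if $uv$ is an arc.
\end{claim}

Given these claims, it remains to count pings. The sets $\{s\}\cup N^-(s)$ of distinct landmarks are disjoint. Hence events determined by the unrevealed arcs between these sets and $G_0$ are \emph{independent for distinct landmarks}.

For $u\in V(G_0)$, let $X_s=\kappa$ if $s$ hits $u$, and $X_s=\min(\tau,\kappa)$ otherwise. By Claim~\ref{cl:mark},
\[ \mathbb EX_s\le5q\kappa+\sum_{i\ge0}e^{-\gamma i/8}\le10/\gamma .\]
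Chernoff's bound applied to the variables $X_s/\kappa$ gives $\sum_sX_s\le20m/\gamma$, except with probability $\exp(-\Omega(m/\kappa))=n^{-\omega(1)}$. For $u\notin U$, this sum bounds the number of helper pings spent on $u$. W.h.p.\ $|U|\le\Delta^{19}$ by the degree bounds, so the vertices of $U$ cost at most $\Delta^{19}\kappa m\le mn$ helper pings. The total is $O(mn)$.

\begin{proof}[Proof of Claim~\ref{cl:paths}]
An ear of $T$ uses only unrevealed arcs. The expected number of ears of length $l$ is therefore at most $|Z|^2\Delta^l/n$, and w.h.p.\ none has length at most $h-11$. In a path as in the claim, the part after the last vertex of $Z$ has length at least $14$. The part before it has length at most $b-15<h-11$, so it contains no ear and lies in $T$. Finally, $T$ has no directed path of length two.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:mark}]
Put $\beta=\exp(-c^2\Delta\min(\lambda,1))$. We first check that
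\begin{equation}\label{eq:beta}
\beta\le\gamma^2/100,
\end{equation}
that is, $c^2\Delta\min(\lambda,1)\ge120\lambda+\log(1600/c^2)$. If $\lambda>1$, the left side tends to infinity and the right side is bounded. If $\lambda\le1$, then $c^2\Delta\lambda/2\ge120\lambda$, and also $c^2\Delta\lambda/2\ge c^2A/2=\log(1600/c^2)$.

By Lemma~\ref{lem:balls}, $s$ hits $u$ with probability at most $5p\Delta^{b-3}=5q$. Each helper independently fails to be reached with probability at most $\beta$. So Lemma~\ref{lem:doob} and \eqref{eq:beta} give $\Pr(F)\le2\beta/\gamma\le\gamma/50$. Each helper independently avoids $u$ with probability at least $(1-p)^{10\Delta^{b-2}}\ge e^{-20\lambda}\ge\gamma$. Since $\varphi(1/2)>1/8$, the bound on $\tau$ follows.

If $s$ hits $u$ and $t$ is reached from $u$, then $d(t,u)\le b-1$ and $d(u,t)\le b$, so the ping $(t,u)$ is not long. This proves the first implication. For the second, note that $t$ is a source of $T$ whose only arc in $T$ is $ts$. If $s$ does not hit $u\notin U$ and $t$ avoids $u$, then Claim~\ref{cl:paths} gives $d(t,u)\ge b$ and $d(u,t)\ge b$. So the ping $(t,u)$ is long.
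\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:score}]
Fix distinct $u,v\in V(G_0)$ and a landmark $s$. Suppose first that $uv$ is not an arc. Let $E$ be the event that
\begin{itemize}
\item there is an arc from $s$ to $B_{b-3}^-(u)\setminus B_{b-2}^-(v)$,
\item there is no arc from $s$ to $B_{b-2}^-(v)$, and
\item there is no arc from $B_{b-3}^+(v)$ to $N^-(s)$.
\end{itemize}
These conditions concern disjoint sets of unrevealed arcs. By Lemma~\ref{lem:balls}(i) and (iv),
\[ \Pr(E)\ge\frac{cq}4\cdot e^{-10\lambda}\cdot e^{-50\lambda}=\gamma q .\]
On $E$, the landmark $s$ hits $u$. Hence $\Pr(E\setminus F)\ge\gamma q-5q\gamma/50=0.9\gamma q$.

Recall that $s$ is a sink of $T$ and that all arcs into $s$ belong to $T$. So if $v\notin U$, then $E$ and Claim~\ref{cl:paths} give $d(s,v)\ge b$ and $d(v,s)\ge b$. Thus, when $u,v\notin U$, every landmark for which $E\setminus F$ occurs contributes to the score.

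Now suppose that $uv$ is an arc, that $u\notin U$, and that $s$ contributes to the score. By Claim~\ref{cl:mark}, either $\tau>\kappa$ or $s$ hits $u$. In the second case $d(s,v)\le b-1$, so the long ping forces $d(v,s)>b$. Therefore the following event $E'$ occurs: either $\tau>\kappa$, or $s$ hits $u$ and there is no arc from $B_{b-2}^+(v)$ to $N^-(s)$. Using \eqref{eq:beta} and $q\ge\Delta^{-2}$, we get
\[ \Pr(E')\le\Delta^{-3}+5q\,e^{-c^2\lambda\Delta}\le\Delta^{-3}+5q\beta\le0.1\gamma q .\]

The events $E\setminus F$ are independent over the $m$ landmarks, as are the events $E'$. Since $m\gamma q\ge100\log n$, in either case Chernoff's bound puts the number of occurrences on the correct side of $m\gamma q/2$, except with probability at most $n^{-3}$. A union bound over $u,v$ finishes the proof.
\end{proof}

This completes the proof of Lemma~\ref{lem:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
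Call $s$ \emph{typical} if it is saturated and the set $L$ in $\Split(s)$ has size at most $\sqrt n$. If $s$ is saturated, then $L$ is covered by the cycles through $s$ of length at most $k$. The expected number of such cycles is at most $2\Delta^k/n=2n^{0.04}$. By Markov's inequality and Lemma~\ref{lem:sat}(i), the expected number of atypical vertices is $O(n^{1-1/30})$. When $G$ satisfies Lemma~\ref{lem:balls}, $\Split$ is correct at every typical vertex and makes at most $2n$ pings there.

Fix such a $G$ and consider the walk of an ideal run. Its first arc equals a given arc with probability at most $1/(c\Delta n)$. Each later step passes to a uniformly chosen other arc with the same tail, or to one with the same head. These transitions are doubly stochastic, so the same bound holds at every step. Hence each vertex of the walk equals a given vertex with probability at most $5/(cn)$.

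This has two consequences. First, the walk visits an atypical vertex with probability $O(mn^{-1/30})+o(1)=o(1)$, since $m=O(n^{3/200})$. Second, the sets $U$ of two independent ideal runs meet only if their walks come within undirected distance $28$. This has probability $O(m^2\Delta^{28}/n)=o(1)$.

All of this applies also to ideal runs on $G^{\rev}$, which has the same distribution, the same pings and the same underlying graph as $G$. So w.h.p.\ each of the five runs is an ideal run on $G$ or on $G^{\rev}$, according to the choice made at $s_1$. By a union bound over these choices, w.h.p.\ each run satisfies Lemma~\ref{lem:main} and the five sets $U_1,\dots,U_5$ are pairwise disjoint.

W.h.p.\ the vertex $o$ is typical, and neither $o$ nor its neighbours lie in any $U_i$. Then exactly one of $G$ and $G^{\rev}$ contains the arc $oo'$. After the reversals, the $i$th output agrees with this digraph on all pairs outside $U_i$. A pair of vertices meets at most two of the $U_i$, so the majority vote is correct. The number of pings is $O(mn)=O(\Delta^{1+\{h\}}n\log n)$.
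\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}

We assume that $G$ satisfies Lemma~\ref{lem:balls}(i), (iii) and Lemma~\ref{lem:sat}(ii). The rest of the argument is deterministic. Let $H$ be any digraph on $V$ with the same function $r$. The key step is to show that short paths of $G$ survive in $H$, possibly in a different order.

\begin{lemma}\label{lem:path}
Let $Q$ be a path of $G$ from $u$ to $w$ with one or two arcs. Suppose that $G$ has no other path from $u$ to $w$ of length at most $|Q|$. Then $V(Q)$ is the vertex set of a shortest path of $H$.
\end{lemma}

\begin{proof}
Let $K\supseteq Q$ be given by Lemma~\ref{lem:sat}(ii). Choose seven distinct arcs $ww_i$ and seven distinct arcs $u_iu$, none of them in $K$. Let $P_i$ consist of $ww_i$, a shortest path from $w_i$ to $u_i$, and $u_iu$. Then $C_i=Q\cup P_i$ is a closed walk of length at most $h+7\le k$.

By Lemma~\ref{lem:ear}, the arcs of $C_i$ outside $K$ form one ear. This ear must start with $ww_i$ and end with $u_iu$, so it is $P_i$. Thus $C_i$ is a cycle, and $|P_i|\ge0.96h$ by saturation. The same argument with $K\cup P_j$ in place of $K$ shows that the $P_i$ are internally disjoint.

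Let $x_i$ and $y_i$ be the vertices of $P_i$ that are $\lfloor|P_i|/4\rfloor$ steps from its first and last vertex, respectively. In the underlying graph of $K\cup P_i$, they are at distance more than $0.23h$ from $K$ and more than $0.46h$ from each other.

\begin{claim}\label{cl:lens}
Write $x=x_i$ and $y=y_i$.
\begin{enumerate}[(a)]
\item $r(x,y)=|C_i|$.
\item $r(x,z)>k/2$ for all $z\ne x$, and $r(y,z)>k/2$ for all $z\ne y$.
\item If $r(x,z)\le|C_i|$ and $r(y,z)\le|C_i|$, then $z\in V(C_i)$.
\item If $j\ne i$ and $z$ is an interior vertex of $P_j$, then $r(x,z)>k$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $W$ be a closed walk of $G$ through $x$ with $0<|W|\le|C_i|$. If $W$ lies in $K\cup P_i$, then it traverses $P_i$, and the assumption on $Q$ gives $W=C_i$. Otherwise, by Lemma~\ref{lem:ear}, $W$ consists of an ear $P'$ of $K\cup P_i$ with $|P'|\ge0.88h$, and a subpath of $P_i$ through $x$ of length at most $0.16h$. In this case $W$ misses $y$. This proves (a). It also proves (b), as the same reasoning applies to $y$.

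For (c), suppose that $z\notin V(C_i)$, and take $W$ as above through $x$ and $z$. Then $z$ is an interior vertex of $P'$. The ends of $P'$ are at undirected distance more than $0.3h$ from $y$ in $K\cup P_i$. Let $W'$ be a closed walk through $y$ and $z$ with $|W'|\le k$. No walk of length at most $0.16h$ in $K\cup P_i\cup P'$ contains both $y$ and $z$. By Lemma~\ref{lem:ear}, $W'$ therefore lies in this subdigraph. But then it traverses $P'$ and more than $0.3h$ other arcs, so $|W'|>1.18h>k$, a contradiction.

For (d), a closed walk through $x$ and $z$ inside $K\cup P_i\cup P_j$ traverses both ears, and so is longer than $k$. By Lemma~\ref{lem:ear}, any other such walk of length at most $k$ would join $x$ and $z$ inside this subdigraph in at most $0.16h$ steps. This is impossible, as $x$ is more than $0.23h$ away from $K$.
\end{proof}

Let $\widehat C_i$ be a shortest closed walk of $H$ through $x_i$ and $y_i$. By (a) it has length $|C_i|$, and by (c) its vertices lie in $V(C_i)$. If it repeated a vertex, it would split into two shorter closed walks. One of them would have length at most $k/2$, and so would miss $x_i$ and $y_i$ by (b). The other would then contradict the minimality of $\widehat C_i$. Hence $\widehat C_i$ is a cycle with vertex set $V(C_i)$.

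The vertices of $Q$ cut $\widehat C_i$ into two or three paths. Let $R_i$ be the one containing $x_i$. There are at most six possibilities for its ordered pair of ends. So there are $i\ne j$ such that $R_i$ and $R_j$ have the same first vertex and the same last vertex, with $|R_i|\le|R_j|$. Let $\widehat Q$ be the path complementary to $R_j$ in $\widehat C_j$.

The union of $R_i$ and $\widehat Q$ is a closed walk of $H$ through $x_i$ of length at most $k$. By (d), $\widehat Q$ contains no interior vertex of $P_j$. Hence $V(\widehat Q)=V(Q)$, and both $x_j$ and $y_j$ lie on $R_j$. The minimality of $\widehat C_j$ now shows that $\widehat Q$ is a shortest path of $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
If $r(u,v)=2$, then both $G$ and $H$ contain $uv$ and $vu$. Call an arc $uv$ of $G$ \emph{single} if $r(u,v)\ge3$. By Lemma~\ref{lem:path}, $H$ then contains exactly one of $uv$ and $vu$. We say accordingly that the \emph{type} of $uv$ is kept or flipped.

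Let $uv$ be single, let $K$ be given by Lemma~\ref{lem:sat}(ii) for this arc, and let $vw$ be an arc of $G$ outside $K$. We claim that $vw$ is single and has the same type as $uv$. The path $uvw$ extends to a closed walk of length at most $k$. By Lemma~\ref{lem:ear}, $w$ is therefore an interior vertex of an ear $P$ of $K$ that starts with $vw$ and has length at most $k$. The same lemma gives $r(u,w)\ge0.88h$ and $r(v,w)\ge0.88h$. A second path from $u$ to $w$ of length at most two would contain an ear of $K\cup P$ of length at most two, which is impossible.

So Lemma~\ref{lem:path} gives a shortest path $\widehat Q$ of $H$ with vertex set $\{u,v,w\}$. Suppose that $v$ is an end of $\widehat Q$. Then the two ends are adjacent in $H$. As $\widehat Q$ is a shortest path, the arc between them goes from its last vertex to its first. This creates a directed triangle and gives $r(u,w)\le3$, a contradiction. Hence $\widehat Q$ is $uvw$ or $wvu$, which proves the claim.

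Thus a single arc entering $v$ shares its type with all but at most $400$ of the arcs leaving $v$. By symmetry, a single arc leaving $v$ shares its type with all but at most $400$ of the arcs entering $v$. All in- and out-degrees exceed $800$, so all single arcs at $v$ have the same type.

If an arc $uv$ is not single, consider the ear $P_1$ from the proof of Lemma~\ref{lem:path} for $Q=uv$. It joins $v$ to $u$, and all its arcs are single, since an opposite arc would be an ear of $K\cup P_1$ of length one. As $G$ is connected, its single arcs form a connected spanning subgraph. They therefore all have the same type.

Replacing $H$ by $H^{\rev}$ if necessary, we obtain $G\subseteq H$. Then $d_H(u,v)\le d_G(u,v)$ for all ordered pairs. The round-trip distances are equal, so $d_H=d_G$, and hence $H=G$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

By fixing its random choices, we may assume that the algorithm is deterministic. Suppose that it makes at most $N$ pings. Let $\mathcal S$ be the set of digraphs that satisfy Lemma~\ref{lem:balls} and on which it succeeds. Then $\Pr(G\in\mathcal S)\ge1/2-o(1)$.

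The first bound follows the counting argument of \cite{KMZ}. On $\mathcal S$, a ping has at most $2h+6$ possible answers, so $|\mathcal S|\le2(2h+6)^N$. Each member of $\mathcal S$ has at least $c\Delta n$ arcs, and so has probability at most $p^{c\Delta n}$. Hence $N\log(2h+6)=\Omega(\Delta n\log n)$.

The second bound uses the undetectable pairs of \cite{KZ}. Put $\ell=\lfloor h\rfloor+1\le b$. Under the hypothesis, every $G\in\mathcal S$ has diameter at most $\ell$, by Lemma~\ref{lem:balls}(iii). Adding an arc $uv$ to $G$ changes $d(x,y)$ only if $d(x,u)+d(v,y)\le\ell-2$. By Lemma~\ref{lem:balls}(i), a given ping is therefore affected by at most $50\ell\Delta^{\ell-2}$ choices of $uv$.

Suppose that $N\le n^2/(200\ell\Delta^{\ell-2})$. Then for each $G\in\mathcal S$ there are at least $n^2/2$ non-arcs $e$ such that the algorithm receives the same answers on $G+e$ as on $G$. Its output on $G+e$ is then $G$ or $G^{\rev}$, so any digraph arises as $G+e$ from at most two such pairs $(G,e)$. Also, $G+e$ is at least $p$ times as likely as $G$. Summing over all these pairs gives $\Pr(G\in\mathcal S)\cdot pn^2/2\le2$, a contradiction. Since $n^2/\Delta^{\ell-2}=\Delta^{1+\{h\}}n$, the theorem follows. \qed

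\begin{thebibliography}{BEE+06}

\bibitem[Bas24]{Bas}
P.~Bastide. Distance reconstruction of sparse random graphs. arXiv:2407.17376, 2024.

\bibitem[BEE+06]{BEE}
Z.~Beerliova, F.~Eberhard, T.~Erlebach, A.~Hall, M.~Hoffmann, M.~Mihal'\'ak and L.~S.~Ram. Network discovery and verification. \emph{IEEE J. Sel. Areas Commun.}, 24(12):2168--2181, 2006.

\bibitem[BG26]{BG}
A.~Buraczewski and P.~Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.

\bibitem[CL26]{CL}
S.~Chechik and G.~Lifshitz. Roundtrip all-pairs shortest paths in directed graphs. arXiv:2611.05311, 2026.

\bibitem[CW04]{CW}
L.~J.~Cowen and C.~G.~Wagner. Compact roundtrip routing in directed networks. \emph{J. Algorithms}, 50(1):79--95, 2004.

\bibitem[Hoe63]{Hoe}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[KMZ18]{KMZ}
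S.~Kannan, C.~Mathieu and H.~Zhou. Graph reconstruction and verification. \emph{ACM Trans. Algorithms}, 14(4), 2018.

\bibitem[KZ24]{KZ}
M.~Krivelevich and M.~Zhukovskii. Reconstructing random graphs from distance queries. arXiv:2404.18318, 2024.

\bibitem[MZ23]{MZ}
C.~Mathieu and H.~Zhou. A simple algorithm for graph reconstruction. \emph{Random Structures \& Algorithms}, 2023.

\bibitem[RTZ08]{RTZ}
L.~Roditty, M.~Thorup and U.~Zwick. Roundtrip spanners and roundtrip routing in directed graphs. \emph{ACM Trans. Algorithms}, 4(3), 2008.

\bibitem[SS88]{SS}
S.~Shelah and J.~Spencer. Zero-one laws for sparse random graphs. \emph{J. Amer. Math. Soc.}, 1(1):97--115, 1988.

\bibitem[Wal45]{Wald}
A.~Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 16(2):117--186, 1945.

\end{thebibliography}
\end{document}
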